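# On the Loss of Time-Uniform Convergence under Low-Variance Selection

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that the $N$-particle approximation of a Feynman-Kac flow with multinomial selection has mean square error $O(1/N)$, uniformly in the time $n$. We ask what this implies for selection rules of lower variance. If the potentials are uniformly bounded above and below, every unbiased rule with conditionally independent draws has mean square error $O((1+n^2)/N)$. We show that the resulting horizon $\sqrt N$ is sharp up to logarithms. In a time-inhomogeneous model on three states, multinomial selection satisfies the uniform bound, while every such rule that does nothing when all weights equal $1$ puts nearly all its particles on a state of negligible mass at a time $O(\sqrt N\log^9N)$. This covers the rule of Del Moral, Kouritzin and Miclo, and residual and stratified resampling. A second model is time-homogeneous and countable, with a potential arbitrarily close to $1$ and a positive recurrent mutation chain. There multinomial selection satisfies uniform $\mathbb L_p$ bounds for all $p$, whereas under these rules, and under systematic resampling, the population escapes to infinity for every $N\ge2$.

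**Keywords** Interacting particle systems, Feynman-Kac formulas, resampling, uniform convergence, lower bounds.

**AMS Subject Classification** Primary: 65C35. Secondary: 60K35, 60G35.

## 1 Introduction

A Feynman-Kac flow has many particle approximations, which differ in their selection step. Del Moral, Kouritzin and Miclo [6] introduced a selection rule that moves few particles when the potentials are close to $1$. They proved that its fluctuation variance never exceeds that of multinomial selection, and that it can be smaller by a factor $n+1$ at time $n$. Under a contraction hypothesis on the flow, they also obtained the same time-uniform error estimate for both algorithms.

These results suggest that the less noisy algorithm should converge uniformly in time whenever the multinomial one does. We show that this is false, and we determine, up to logarithms, how much of it survives. A uniform estimate for multinomial selection protects the other algorithm for $o(\sqrt N)$ generations. After $O(\sqrt N\log^9N)$ generations its error can be almost maximal.

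One-step and asymptotic variance comparisons are now available for many rules; see Douc, Cappé and Moulines [7] and Webber [11]. The advantage of moving few particles under weak potentials is developed by Chopin, Singh, Soto and Vihola [3]. An example in [7] shows that systematic resampling can have a larger one-step variance than multinomial resampling. Our examples also apply to rules whose one-step variance is never larger.

Concerning long horizons, the sufficient conditions for uniform convergence in [4, 6] do not distinguish between McKean interpretations of the selection step. Neither do the recent Lyapunov conditions of Del Moral, Gerber and Jasra [5]. Uniform bounds on the asymptotic variance without strong mixing appear in Whiteley [12] and in Douc, Moulines and Olsson [8]. The closest negative result we know is due to Caffarel, Del Moral and de Montella [2]: with an unstable linear Gaussian mutation, a particle system can diverge for fixed $N$ although its asymptotic variances are bounded. In our examples the multinomial system satisfies the non-asymptotic uniform estimate for all $N$, and the failure is produced by reducing the selection noise. We also identify the time scale on which such a failure can first occur.

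Some classical ideas enter the constructions. Offspring variance acts on selection at order $1/N$ (Gillespie [9]), and a finite population size shifts the speed of a front (Brunet and Derrida [1]). We also count ancestors in the Wright-Fisher model, as in Kingman [10].

Section 2 describes the algorithms and states the results. The upper bound is proved in section 3 and the matching example is built in section 4. Section 5 treats the time-homogeneous example.

## 2 Background

### 2.1 Notation and Selection Rules

A model consists of a law $\eta_0$, Markov kernels $P_n$ and bounded potentials $g_n\ge1$ on a measurable space $E$. We set $Q_n=g_{n-1}P_n$, $Q_{p,n}=Q_{p+1}\cdots Q_n$ and

$$\gamma_n=\eta_0Q_{0,n},\qquad \eta_n=\frac{\gamma_n}{\gamma_n(1)},\qquad \Phi_n(\mu)=\frac{\mu Q_n}{\mu(g_{n-1})}.$$

We write $\|f\|$ for the supremum norm, $\mathrm{osc}(f)=\sup f-\inf f$, and $\|\cdot\|_p$ for the $\mathbb L_p$ norm of a random variable.

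The particles $\xi_0^1,\dots,\xi_0^N$ are independent with law $\eta_0$. Let $\eta_n^N$ be the empirical measure of generation $n$, and let $F_n$ be the history up to that generation. A *selection rule* chooses $N$ parents in generation $n$, and their children then move independently according to $P_{n+1}$. All rules are assumed *unbiased*: the number $\nu_j$ of children of particle $j$ satisfies

$$\mathbb E(\nu_j\mid F_n)=g_n(\xi_n^j)/\eta_n^N(g_n).$$

We use three further properties.

- A rule is *independent* if the $N$ parents are conditionally independent given $F_n$.
- It is *quiet* if every $\nu_j$ equals $1$ whenever $g_n=1$ on the whole population.
- For $0\le\theta<1$, it is *$\theta$-quiet* if, in that situation, the conditional law of $(\nu_j)$ is exchangeable, depends only on $N$, and has $\mathrm{Var}(\nu_1)\le\theta(1-1/N)$.

Thus quiet means $0$-quiet. The *multinomial* rule draws i.i.d. parents, and has $\mathrm{Var}(\nu_1)=1-1/N$ at equal weights.

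The rule of [6] keeps each particle with probability $1/\eta_n^N(g_n)$, and otherwise replaces it by a particle chosen proportionally to $g_n-1$. It is independent and quiet. So are residual and stratified resampling, and acceptance-rejection selection with acceptance probability $g_n/\max_jg_n(\xi_n^j)$. Systematic resampling is quiet but not independent.

### 2.2 Known Facts

Under an independent rule, the particles of generation $n$ are conditionally independent, and their laws average to $\Phi_n(\eta_{n-1}^N)$. Hence

$$\mathrm{Var}\big(\eta_n^N(h)\mid F_{n-1}\big)\le N^{-1}\,\Phi_n(\eta_{n-1}^N)(h^2).\tag{1}$$

Here $\Phi_0(\eta_{-1}^N)=\eta_0$ and $F_{-1}$ is trivial. Put

$$Z_n=\prod_{p<n}\frac{\eta_p^N(g_p)}{\eta_p(g_p)},\qquad \overline Q_{p,n}=\frac{\gamma_p(1)}{\gamma_n(1)}\,Q_{p,n}.$$

The variable $Z_n$ is $F_{n-1}$-measurable. A telescoping sum, as in [6, (42)], gives

$$Z_n\eta_n^N(f)-\eta_n(f)=\sum_{p=0}^nZ_p\,\big[\eta_p^N-\Phi_p(\eta_{p-1}^N)\big](\overline Q_{p,n}f).\tag{2}$$

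For every rule the terms are martingale differences, so that

$$\mathbb E\big(Z_n\eta_n^N(f)\big)=\mathbb E\big(Z_n\Phi_n(\eta_{n-1}^N)(f)\big)=\eta_n(f).\tag{3}$$

For multinomial selection, $\sqrt N(\eta_n^N-\eta_n)(f)$ converges in law to a centered Gaussian variable with variance

$$\sigma_n(f)=\sum_{p=0}^n\eta_p\Big(\big[\overline Q_{p,n}(f-\eta_n(f))\big]^2\Big).$$

For the rule of [6] the limiting variance is at most $\sigma_n(f)$. These two statements are in [6, Theorem 4.2 and section 5].

### 2.3 Statement of Main Results

We consider the following property of a model.

$(\mathcal U)$ *There is $B<\infty$ such that the multinomial system satisfies $\|\eta_n^N(f)-\eta_n(f)\|_2^2\le B/N$ for all $n\ge0$, all $N\ge1$ and all $f$ with $\mathrm{osc}(f)\le1$.*

By the central limit theorem and Fatou's lemma, $(\mathcal U)$ implies

$$\sigma_n(f)\le B\,\mathrm{osc}(f)^2\qquad\text{for all }n\text{ and all bounded }f.\tag{4}$$

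**Theorem 1** *Suppose that $1\le g_n\le G$ for all $n$, and that $(\mathcal U)$, or merely (4), holds. Then for every independent rule, all $n$ and $N$, and every $f$ with $\mathrm{osc}(f)\le1$,*

$$\|\eta_n^N(f)-\eta_n(f)\|_2^2\le\frac{8B}{N}\,\big(1+(G-1)^2n^2\big).$$

Our main result shows that this bound is attained, up to logarithms, by the low-variance rules themselves.

**Theorem 2** *There are a time-inhomogeneous model on $E=\{o,a,b\}$ with $1\le g_n\le3$, and a constant $C$, such that:*

1. *The model satisfies $(\mathcal U)$.*
2. *For every sufficiently large $N$ there is a time $n\le C\sqrt N(\log N)^9$ at which every quiet independent rule satisfies*

$$\mathbb E\,\eta_n^N(\{a\})\ge1-\frac{C}{\log N},\qquad\text{whereas}\qquad\eta_n(\{a\})\le\frac1N.$$

In particular, for the rule of [6], the factor $n^2$ in Theorem 1 cannot be replaced by $n^{2-\delta}$ for any $\delta>0$, even with a constant depending on the model.

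The last result concerns nearly constant potentials, the regime for which that rule was designed. Independence of the rule is not required.

**Theorem 3** *Let $0\le\theta<1$. For every sufficiently small $\varepsilon>0$ there is a time-homogeneous model on a countable space, with $1\le g\le1+\varepsilon$, such that:*

1. *The mutation chain is irreducible and positive recurrent, with period $4$, and the sequence $(\eta_n)$ is tight.*
2. *For every $p\ge1$ there is $c_p<\infty$ such that the multinomial system satisfies, for all $N$ and all bounded $f$,*
$$\sup_{n\ge0}\|\eta_n^N(f)-\eta_n(f)\|_p\le c_p\|f\|/\sqrt N.$$
3. *For every $N\ge2$, every $\theta$-quiet rule and every finite set $A$, we have $\lim_{n\to\infty}\mathbb E\,\eta_n^N(A)=0$.*

## 3 The upper bound

**Proof of Theorem 1:** For $f$ with $\eta_n(f)=0$, let $W_n(f)$ be the sum in (2) with its $p$-th term multiplied by $1_{\{Z_p\le2\}}$. The terms are still martingale differences. By (1) and (3),

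$$\mathbb E\,W_n(f)^2\le\frac2N\sum_{p=0}^n\mathbb E\Big(Z_p\Phi_p(\eta_{p-1}^N)\big([\overline Q_{p,n}f]^2\big)\Big)=\frac{2\sigma_n(f)}N.\tag{5}$$

Let $u_q=g_q/\eta_q(g_q)-1$. Then $\eta_q(u_q)=0$, $\mathrm{osc}(u_q)\le G-1$, and

$$Z_{q+1}-Z_q=Z_q\eta_q^N(u_q).$$

The right side equals $W_q(u_q)$ provided $Z_0,\dots,Z_q\le2$. Consider the event

$$\Omega=\Big\{\sum_{q<n}|W_q(u_q)|\le\tfrac12\Big\}.$$

Induction on $q$ shows that $|Z_q-1|\le1/2$ on $\Omega$ for all $q\le n$. By (4), (5) and the Minkowski and Markov inequalities,

$$\mathbb P(\Omega^c)\le8B(G-1)^2n^2/N.$$

Now let $\mathrm{osc}(f)\le1$ and, without loss of generality, $\eta_n(f)=0$. We have $|\eta_n^N(f)|\le2|W_n(f)|$ on $\Omega$, and $|\eta_n^N(f)|\le1$ everywhere. Another use of (5) completes the proof. ■

## 4 A three-state model

In this section $x$ and $y$ denote the fractions of particles at $a$ and $b$. The corresponding masses for the flow are $\bar x$ and $\bar y$. The letters $c,C$ denote positive absolute constants.

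### 4.1 Description of the Model

We take $\eta_0=\delta_o$ and use four kinds of steps, each specified by a potential and a mutation.

- *Neutral step:* $g\equiv1$ and there is no mutation.
- *Seeding of $z$ with probability $\pi$:* $g\equiv1$, and each particle jumps to $z$ with probability $\pi$.
- *$r$-step at $z$*, for $z\in\{a,b\}$ and $r\in\{0,1,2\}$: $g=1+r1_{\{z\}}$, and a particle at $z$ jumps to $o$ with probability $1/(1+r)$.
- *Amplification:* $g=1+1_{\{a\}}$ and there is no mutation.

Amplification maps the mass $\bar x$ to $2\bar x/(1+\bar x)$. An $r$-step at $z$ maps the mass $w$ of $z$ to

$$\varphi_r(w)=\frac{rw}{1+rw}.$$

This map is nondecreasing, concave and $r$-Lipschitz. The $k$-th iterate of $\varphi_1$ is $w/(1+kw)\le1/k$.

For an integer $\ell$, set

$$L=2^\ell,\qquad K=\lfloor L/\ell^2\rfloor,\qquad M=\ell^3L.$$

A *trial of level $\ell$* has four phases.

1. Seed $a$ with probability $1/M$.
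2. Perform $\ell^2$ rounds. Each consists of a seeding of $b$ with probability $L^{-2}$, then $\ell$ $2$-steps at $b$, then $L$ $1$-steps at $b$, and finally one $0$-step at $b$, which empties $b$.
3. Perform $3\ell$ rounds. Each begins with an *active part*, made of one $2$-step at $a$ followed by $K$ $1$-steps at $a$, and ends with $M$ neutral steps.
4. Perform $8\ell$ amplifications.

The model runs $\ell^4$ trials of level $\ell$, successively for $\ell=\ell_0,\ell_0+1,\dots$ The absolute constant $\ell_0$ is taken large enough for all the inequalities below. Phase 2 lasts at most $M$ steps, and a trial lasts at most $C\ell^4L$ steps. Level $\ell$ therefore ends at a time

$$n_\ell\le C\ell^8L.\tag{6}$$

The design is as follows. In the flow, the descendants of $b$ dilute $a$ so strongly in phase 2 that $a$ never recovers. A population much smaller than $L^2$ rarely visits $b$ and misses most of this dilution. Multinomial selection removes the surplus at $a$ through its noise in the neutral steps of phase 3. A quiet rule preserves the surplus, and phase 4 amplifies it.

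### 4.2 Multinomial Selection

We use the following observation repeatedly. Suppose that, given $F_t$, the variable $Nw_{t+1}$ is binomial with parameters $N$ and $\psi(w_t)$, where $\psi$ is $r$-Lipschitz. If $\bar w_{t+1}=\psi(\bar w_t)$, then

$$\|w_{t+1}-\bar w_{t+1}\|_2^2\le r^2\|w_t-\bar w_t\|_2^2+\mathbb E(w_{t+1})/N.\tag{7}$$

When $\psi(0)=0$ we also have $\mathbb Ew_{t+1}\le r\,\mathbb Ew_t$, and we may take $\bar w\equiv0$ in (7).

**Lemma 4.1** *Throughout phase 2, $\|y-\bar y\|_2^2\le3/N$. Let $\Pi$ be the product of the values of $1-y$ after each step of one round, and define $\bar\Pi$ likewise. Then*

$$\bar\Pi\le2/3,\qquad\|\Pi-\bar\Pi\|_2\le4L/\sqrt N.$$

**Proof:** Let $t=0$ be the time just after the seeding of $b$. For $t\le\ell$ we have $\mathbb Ey_t\le2^tL^{-2}$, so (7) gives

$$N\|y_t-\bar y_t\|_2^2\le\sum_{j=0}^t4^{t-j}2^jL^{-2}\le2.$$

During the next $L$ steps $\mathbb Ey_t\le1/L$, and these steps add at most $1$ to the bound. This proves the first assertion. It also gives

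$$\|\Pi-\bar\Pi\|_2\le(L+\ell+1)\sqrt{3/N}\le4L/\sqrt N.$$

Since $1/\varphi_r(w)=1+1/(rw)$, the number $s=1/\bar y_\ell$ equals $2+(L^2-2)/L\le L+2$, and $1/\bar y_{\ell+j}=s+j$ for $j\le L$. Hence

$$\bar\Pi\le\prod_{j=1}^L\Big(1-\frac1{s+j}\Big)=\frac s{s+L}\le\frac23.\qquad■$$

**Lemma 4.2** *Starting from a fraction $x$ at $a$, the probability that $a$ is occupied after $M$ neutral steps is at most $x(1+3N/M)$.*

**Proof:** Let $k_t$ be the number of ancestors of the final population, $t$ generations back. The set of initial ancestors has a permutation-invariant law and is independent of the states. The probability in question is therefore at most $x\,\mathbb Ek_M$.

By Bonferroni's inequality, the mean number of distinct parents of $k\le N$ particles is

$$N\big(1-(1-1/N)^k\big)\le k-\binom k2\frac1N+\binom k3\frac1{N^2}\le k-\frac{k(k-1)}{3N}.$$

Thus $\beta_t=\mathbb Ek_t-1\ge0$ satisfies $\beta_{t+1}\le\beta_t-\beta_t^2/(3N)$. Taking reciprocals, as long as $\beta_t$ is positive, yields $\beta_M\le3N/M$. ■

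**Proof of Theorem 2, part 1:** It suffices to show that $\|x-\bar x\|_2$ and $\|y-\bar y\|_2$ are at most $C/\sqrt N$ at all times. Lemma 4.1 does this for $y$, which vanishes outside phase 2. For $x$ we use induction over the trials, with the hypothesis that at the start of a trial

$$\mathbb Ex\le1/M,\qquad\bar x\le1/M,\qquad\|x-\bar x\|_2^2\le1/N.\tag{8}$$

This holds for the first trial.

*Phases 1 and 2.* Count time from the end of phase 1. By (7) and (8), $\mathbb Ex_0$ and $\bar x_0$ are at most $2/M$, and $\|x_0-\bar x_0\|_2^2\le2/N$.

At each step of phase 2, a new particle is at $b$ with a probability $q_t$ depending only on $y_t$, namely $L^{-2}$ or $\varphi_r(y_t)$. It is at $a$ with probability $(1-q_t)x_t$. Consequently $y$ is an autonomous Markov chain, whose rounds are i.i.d. and independent of $x_0$. Moreover, given $F_t$ and the whole path of $y$, the variable $Nx_{t+1}$ is binomial with parameters $N(1-y_{t+1})$ and $x_t$.

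Set $D_t=\prod_{1\le u\le t}(1-y_u)$ and define $\bar D_t$ likewise. Then $\mathbb Ex_t=\mathbb Ex_0\,\mathbb ED_t$ and $\bar x_t=\bar x_0\bar D_t$. Also,

$$x_t-x_0D_t=\sum_{u=1}^t\big(x_u-(1-y_u)x_{u-1}\big)\prod_{u<v\le t}(1-y_v).$$

Given the path of $y$, these terms are orthogonal, and each has second moment at most $D_t\,\mathbb E(x_0)/N$. Since $t\le M$, we obtain

$$\|x_t-\bar x_t\|_2\le\sqrt{\frac{2\,\mathbb ED_t}N}+\sqrt{\frac2N}\,\|D_t\|_2+\frac2M\|D_t-\bar D_t\|_2.\tag{9}$$

Lemma 4.1 gives $\|D_t-\bar D_t\|_2\le M\sqrt{3/N}$. Thus $\|x-\bar x\|_2\le7/\sqrt N$ throughout phase 2.

At the end of phase 2 we have $\bar x\le(2/3)^{\ell^2}$. All maps in phases 3 and 4 fix $0$, and the product of their Lipschitz constants is $L^{11}$. Therefore

$$\bar x\le L^{-3}\quad\text{from the end of phase 2 to the end of the trial.}\tag{10}$$

*Phases 3 and 4 when $N\ge(48L)^2$.* In this case Lemma 4.1 gives $\|\Pi\|_2\le3/4$. At the end of phase 2, independence of the rounds and a telescoping sum yield

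$$\|D\|_2\le(3/4)^{\ell^2},\qquad\|D-\bar D\|_2\le\ell^2(3/4)^{\ell^2-1}\,4L/\sqrt N.$$

By (9), both $\mathbb Ex$ and $N\|x-\bar x\|_2^2$ are then at most $C(3/4)^{\ell^2}$. By (7), for the rest of the trial both are at most

$$C\,L^{22}\,\ell^4L\,(3/4)^{\ell^2}\le L^{-3}.$$

*Phases 3 and 4 when $N<(48L)^2$.* In round $j$ of phase 3, let $m_j$ be the mean of $x$ at the end of the active part. Let $p_j$ be the probability that $x>0$ at the end of the round. Lemma 4.2, the inequality $1+3N/M\le K/2$, and Jensen's inequality for the iterates of $\varphi_1$ give

$$m_1\le4/M,\qquad p_j\le Km_j/2,\qquad m_{j+1}\le p_j/K.$$

Hence $m_j\le2^{3-j}/M$ and $p_j\le2^{2-j}K/M$. In particular $\mathbb Ex\le8/M$ throughout phase 3, and $p_{3\ell}\le L^{-3}$.

We next bound second moments. Condition on the state before the $K$ $1$-steps of a round, and apply (7) to the deterministic orbit of that state. The conditional mean after $k$ steps is at most $1/k$. The conditional second moment after $K$ steps is therefore at most $2/K^2+2(1+\log K)/N$, and it is zero if $a$ was empty. At the end of the active part of any round $j\ge2$, this gives

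$$\mathbb Ex^2\le p_{j-1}\Big(\frac2{K^2}+\frac{2\ell}N\Big)\le\frac4{MK}+\frac{4\ell K}{MN}\le\frac1N.$$

Here we used $MK\ge\ell L^2/2$ and $N<(48L)^2$. At the start of phase 3 we have $\|x\|_2\le8/\sqrt N$, by the phase 2 bound and (10).

Every time in phase 3 is reached from one of the times just considered in at most $3M$ steps, of which at most two are $2$-steps. Applying (7) with $\bar w\equiv0$, we find

$$\mathbb Ex^2\le16\Big(\frac{64}N+3M\cdot\frac8{MN}\Big)\le\frac CN.$$

Together with (10), this is the required bound in phase 3.

In phase 4 we have $\mathbb Ex^2\le\mathbb Ex\le p_{3\ell}\le L^{-3}$. Hence $\|x-\bar x\|_2\le2L^{-3/2}\le N^{-1/2}$.

In both ranges of $N$, the trial ends with $\mathbb Ex\le L^{-3}$, $\bar x\le L^{-3}$ and $\|x-\bar x\|_2^2\le1/N$. This gives (8) for the next trial, whether its level is $\ell$ or $\ell+1$. ■

### 4.3 Quiet Selection

Fix a quiet independent rule. For large $N$, choose $\ell\ge\ell_0$ with

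$$L^2/\ell^2\le N\le4L^2/\ell^2.\tag{11}$$

We consider only trials of level $\ell$. All estimates are conditional on the past and uniform in it. Write $x^{(i)}$ for the value of $x$ at the end of phase $i$, and put $\lambda_*=4K/N$. A trial is called *successful* if $x^{(4)}\ge1-1/\ell$.

**Lemma 4.3** *Given the history up to the end of phase 2,*

$$\mathbb E\,e^{-x^{(3)}/\lambda_*}\le e^{-x^{(2)}/\lambda_*}+1/L.$$

**Proof:** Neutral steps do not change $x$. After an $r$-step at $a$, the count $Nx_{t+1}$ is a sum of conditionally independent Bernoulli variables with total mean $N\varphi_r(x_t)$. Let $w=1/(4K)$, so that $\varphi_r(x)\ge r\min(x,w)/(1+rw)$. Using $1-e^{-u}\ge u/(1+u)$, we get for every $\lambda>0$

$$\mathbb E\big(e^{-x_{t+1}/\lambda}\mid F_t\big)\le\exp\Big(-\frac{\varphi_r(x_t)}{\lambda+1/N}\Big)\le e^{-x_t/\lambda'}+e^{-w/\lambda'},$$

where $\lambda'=(\lambda+1/N)(1+rw)/r$.

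Iterate this bound backwards through one round, starting from $\lambda_*$. Through the $K$ $1$-steps the parameter stays below

$$e^{1/4}(\lambda_*+K/N)\le6.5\,K/N.$$

The $2$-step then brings it back below $\lambda_*$. By (11), each additive error is at most $e^{-N/(26K^2)}\le e^{-\ell^2/26}$. The total error over phase 3 is at most $3\ell(K+1)e^{-\ell^2/26}\le1/L$. ■

**Lemma 4.4** *If $x^{(3)}\ge\lambda_*/\ell^4$, the trial is successful with conditional probability at least $1-\ell^{-5}$.*

**Proof:** Let $v_0=\lambda_*/\ell^4$ and $v_{j+1}=\min(5v_j/4,\,1/2)$. Since $v_0\ge L^{-2}$ and $(5/4)^7>4$, we have $v_j=1/2$ for $j\ge7\ell$.

Suppose that $x\ge v_j$ after $j$ amplifications. The next value has conditional mean $m\ge4v_j/3$ and variance at most $m/N$. By Chebyshev's inequality, it falls below $v_{j+1}\le15m/16$ with probability at most $256/(Nv_0)=64\ell^4/K$.

Outside an event of probability $512\ell^5/K$, we thus have $x\ge1/2$ throughout the last $\ell$ amplifications. While $x\ge1/2$, the next value of $1-x$ has conditional mean $(1-x)/(1+x)\le\frac23(1-x)$. By Markov's inequality, the probability of failure is at most

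$$512\ell^5/K+\ell(2/3)^\ell\le\ell^{-5}.\qquad■$$

**Lemma 4.5** *Each trial is successful with conditional probability at least $c\ell^{-3}$. If it starts with $x\ge1/2$, it is successful with conditional probability at least $1-\ell^{-4}$.*

**Proof:** The count $Nx^{(1)}$ is at least the number of particles seeded in phase 1, which is binomial with parameters $N$ and $1/M$. Independently, no particle is seeded at $b$ during phase 2 with probability $(1-L^{-2})^{N\ell^2}\ge e^{-5}$. On this event all weights in phase 2 equal $1$, so $x^{(2)}=x^{(1)}$. By (11),

$$\mathbb E\big(1-e^{-x^{(2)}/\lambda_*}\big)\ge e^{-5}\Big(1-\exp\Big(-\frac N{M(4K+1)}\Big)\Big)\ge c\ell^{-3}.$$

We also have $1-e^{-x/\lambda_*}\le\ell^{-4}+1_{\{x\ge\lambda_*/\ell^4\}}$. Lemmas 4.3 and 4.4 now give the first assertion.

Suppose next that the trial starts with $x\ge1/2$, so that $x^{(1)}\ge1/2$. Index phase 2 by $0\le t\le T$. With $q_t$ as in subsection 4.2, define

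$$V_t=\prod_{u<t}(1-q_u)^{-1}.$$

This process is predictable and nondecreasing, and $V_tx_t$ is a martingale.

We first bound $V_T$. We have $V_T\le2\prod_jY_j$, where $Y_j$ is the product of the mean potentials $\eta_t^N(g_t)$ over round $j$. By (3), applied from the start of that round, the conditional mean of $Y_j$ is the total mass of the unnormalized flow at its end. An $r$-step multiplies the unnormalized mass of $b$ by $r$, and adds the resulting amount to the total. This conditional mean is therefore

$$1+\sum_{t=1}^{\ell}2^tL^{-2}+L\cdot L^{-1}\le3.$$

Moreover $Y_j=1$ unless some particle is seeded at $b$, which has probability at most $4/\ell^2$. With $s=1/\log\ell$, Hölder's inequality gives

$$\mathbb E(Y_j^s\mid\text{past})\le1+3^s(4/\ell^2)^{1-s}\le1+C/\ell^2.$$

Hence $\mathbb EV_T^s\le C$, and $\mathbb P(V_T>\sqrt L)\le CL^{-s/2}=o(\ell^{-5})$.

By (1), the increment of $V_tx_t$ at time $t+1$ has conditional variance at most $V_{t+1}V_tx_t/N$. Stop this martingale just before $V$ exceeds $\sqrt L$. The stopped martingale has variance at most $M\sqrt L/N\le\ell^5/\sqrt L$. So, with probability $1-o(\ell^{-5})$, we have both $V_T\le\sqrt L$ and $V_Tx_T\ge1/4$. On this event

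$$\frac{x^{(2)}}{\lambda_*}\ge\frac N{16K\sqrt L}\ge\frac{\sqrt L}{16}.$$

Lemma 4.3 and Markov's inequality give $\mathbb P(x^{(3)}<\lambda_*)=o(\ell^{-5})$. Lemma 4.4 completes the proof. ■

**Proof of Theorem 2, part 2:** Let $\pi_i$ be the probability that the $i$-th trial of level $\ell$ fails. Lemma 4.5 gives

$$\pi_{i+1}\le(1-c\ell^{-3})\,\pi_i+\ell^{-4}.$$

The last of the $\ell^4$ trials therefore fails with probability at most $C/\ell$. Thus $\mathbb Ex\ge1-C/\ell$ at time $n_\ell$, while $\bar x\le L^{-3}\le1/N$ by (10). Finally, (6) and (11) show that $\ell$ is of order $\log N$ and that $n_\ell\le C\sqrt N(\log N)^9$. ■

**Remark:** The standing assumption in [6] is $g_n>1$, although the value $1$ is used in its section 5. For the rule of [6], our example can be adapted to the strict inequality by multiplying the potentials of level $\ell$ by $1+L^{-4}$. This changes neither the flow nor the multinomial system. Under (11), the probability that the rule moves any particle during level $\ell$, at a step where the original weights all equal $1$, is at most $Nn_\ell L^{-4}=o(1/\ell)$. Since the proof uses quietness only during that level, its conclusion is unchanged.

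## 5 A time-homogeneous model

### 5.1 Description of the Model

Here the $O(1/N)$ bias of selection is turned into the drift of a random walk. Fix $\theta$, let $0<\varepsilon\le1$, and put

$$\kappa=\frac{1-\theta}4,\qquad\psi(w)=\frac{(1+\varepsilon)w}{1+\varepsilon w}.$$

For bits $\tau_1,\tau_2,\tau_3\in\{0,1\}$, define

$$\zeta_i=\frac4\varepsilon\big(\psi(\tfrac12)-\tau_i\big),\qquad H=(1+\theta+\kappa)\zeta_1-\big(\theta+\tfrac32\kappa\big)\zeta_1\zeta_2-\zeta_3,$$

and let $\Gamma=1+\max|H|$.

For $|d|<\Gamma$, let $R_d$ be the following kernel on $\mathbb Z$. From $x$, the chain is reset to $0$ with probability $\alpha(x)=(2+x_+)^{-3/2}$. Otherwise it moves to $x\pm1$ with probabilities $(1\pm d/\Gamma)/2$. Note that $R_d$ is affine in $d$.

A state consists of a clock in $\mathbb Z/4\mathbb Z$, a position $x\in\mathbb Z$, and some bits. The clock advances at every step. The potential and the mutation are given by the table.

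| Clock | Bits | Potential | Mutation |
|---|---|---|---|
| 0 | $\tau_1$ | $1+\varepsilon\tau_1$ | append a fair bit $\tau_2$ |
| 1 | $\tau_1,\tau_2$ | $1+\varepsilon\tau_2$ | append a fair bit $\tau_3$ |
| 2 | $\tau_1,\tau_2,\tau_3$ | $1$ | none |
| 3 | $\tau_1,\tau_2,\tau_3$ | $1+\varepsilon\tau_3$ | move $x$ by $R_H$, erase the bits, draw a fair bit $\tau_1$ |

Initially the clock and the position are $0$, and $\tau_1$ is fair. Let $\mu_k^N$ be the empirical measure of the positions at time $4k$.

In the flow, the three bits after weighting are independent of each other and of the position, and each has mean $\psi(1/2)$. Thus $H$ has mean zero, and the position at time $4k$ has law $\delta_0R_0^k$.

**Lemma 5.1** *Let $\varepsilon$ be small enough, depending only on $\theta$. For the multinomial rule and for every $\theta$-quiet rule there is a number $d$, depending on $N$ and on the rule, such that $\mathbb E\mu_k^N=\delta_0R_d^k$ for all $k$. For the multinomial rule, $d<0$ for all $N\ge1$. For a $\theta$-quiet rule, $d>0$ for all $N\ge2$.*

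**Proof:** Let $z_1,\dots,z_N$ be the states just before fair bits $t_1,\dots,t_N$ are appended. Let $\nu_i$ be the number of copies of $(z_i,t_i)$ present when these bits are weighted. For the first two bits of a cycle, $\nu_i=1$. For the third, $(\nu_i)$ is the offspring vector at clock $2$.

By unbiasedness, the conditional mean of the empirical measure after the weighted selection is

$$\frac{\sum_i\nu_i(1+\varepsilon t_i)\,\delta_{(z_i,t_i)}}{\sum_i\nu_i(1+\varepsilon t_i)}.$$

The pairs $(\nu_i,t_i)$ are exchangeable and independent of the past. Averaging over them gives

$$\Big(\frac1N\sum_i\delta_{z_i}\Big)\otimes\mathrm{Bernoulli}\big(\mathbb E\psi(\rho)\big),\qquad\text{where }\rho=\frac1N\sum_i\nu_it_i.$$

Apply this to the three bits in turn. Under the mean empirical measure they are independent of each other and of the position. Hence $\mathbb E\mu_{k+1}^N=(\mathbb E\mu_k^N)R_d$, where $d$ is the corresponding mean of $H$.

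We have $\mathbb E\rho=1/2$ and $\mathrm{Var}(\rho)=(1+\mathrm{Var}\,\nu_1)/(4N)$. Also $\psi''=-2\varepsilon(1+O(\varepsilon))$ on $[0,1]$. Let $v$ be the offspring variance at clock $2$. By Taylor's formula, $\zeta_1$ and $\zeta_2$ have mean $(1+O(\varepsilon))/N$, and $\zeta_3$ has mean $(1+v+O(\varepsilon))/N$. Therefore

$$Nd=\theta\Big(1-\frac1N\Big)+\kappa\Big(1-\frac3{2N}\Big)-v+O(\varepsilon),$$

with an absolute implied constant.

If $v=1-1/N$, the main term equals $\kappa(-3+5/(2N))\le-\kappa/2$. If $v\le\theta(1-1/N)$ and $N\ge2$, it is at least $\kappa/4$. It remains to choose $\varepsilon$ so that the error is less than $\kappa/4$. ■

**Lemma 5.2** *If $d>0$, the chain $R_d$ started at $0$ tends to $+\infty$ almost surely. There is a sequence $\omega_m$, decaying faster than every power of $m$, such that for all $d\le0$, $m\ge1$ and $t\ge0$,*

$$|R_d^mf(x)-R_d^mf(0)|\le2\|f\|\,\omega_m\quad\text{if }x\le m^{3/5},\tag{12}$$

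$$\sup_kR_d^k\big(0,\{|x|>t\}\big)\le\sum_{j>t}\omega_j.\tag{13}$$

**Proof:** Drive the chain by independent increments $\Delta_k=\pm1$ and uniform variables $U_k$, with a reset when $U_k\le\alpha(X_{k-1})$.

If $d>0$, the walk $S_k=\Delta_1+\dots+\Delta_k$ has positive speed, so $\sum_k\alpha(S_k)<\infty$ almost surely. From $0$, the probability of never being reset is $\mathbb E\prod_k(1-\alpha(S_k))>0$. By the strong Markov property there are finitely many resets, and the chain tends to $+\infty$.

Let $d\le0$. Let $\Omega_m$ be the event that every sum of consecutive terms among $\Delta_1,\dots,\Delta_m$ is at most $m^{3/5}$, and that $U_k\le\alpha(2m^{3/5})$ for some $k\le m$. Hoeffding's inequality gives

$$\mathbb P(\Omega_m^c)\le\omega_m:=m^2e^{-m^{1/5}/2}+e^{-m\,\alpha(2m^{3/5})},$$

and $m\,\alpha(2m^{3/5})$ is of order $m^{1/10}$.

On $\Omega_m$, all trajectories starting at points $x\le m^{3/5}$ stay at or below $2m^{3/5}$ up to time $m$. They are therefore reset simultaneously, which proves (12).

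If $|X_k|>t$, the last reset, or the start, occurred at a time $k-j$ with $j>t$. The corresponding shift of $\Omega_j$ then fails. A union bound proves (13). ■

### 5.2 Uniform Convergence and Escape

**Proof of Theorem 3:** *Part 1.* Tightness of $(\eta_n)$ follows from (13) with $d=0$. The mutation chain is irreducible with period $4$ by construction. It coincides with the multinomial system for $N=1$, so its marginals are tight by Lemma 5.1 and (13). Hence it is positive recurrent.

*Part 3.* Lemmas 5.1 and 5.2 give $\mathbb E\mu_k^N(I)\to0$ for every finite $I\subset\mathbb Z$. Between times $4k$ and $4k+3$ the mutation leaves positions unchanged, and each selection multiplies the expected mass of a set by at most $2$. The assertion follows.

*Part 2.* We may assume $p\ge2$. For $0\le j\le4$, let $T_jh(x)$ be the integral of $h$ under the flow, $j$ steps after a start at clock $0$ and position $x$ with a fair bit. The normalizing constant over these steps does not depend on $x$. Starting instead from a position law $\mu$ therefore gives $\mu(T_jh)$. If $h$ depends only on the position, then $T_4h=R_0h$.

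Let $h^*(x)$ be the maximum of $|h|$ over states with position in $\{x-1,x,x+1,0\}$. We claim that

$$\big\|\eta_{4k+j}^N(h)-\mu_k^N(T_jh)\big\|_p\le\frac{C_p}{\sqrt N}\,\big(\mathbb E\,\mu_k^N((h^*)^p)\big)^{1/p}.\tag{14}$$

Condition on the history just before the fresh bits at time $4k$ are drawn. Apply (2) to the flow started from $\mu_k^N$ and to the function $h-\mu_k^N(T_jh)$. There are at most five terms, and all the factors $Z$ lie in $[1/16,16]$.

Apart from its factor $Z$, each term is an average of $N$ conditionally independent centered variables. For the first term, these come from the fresh bits. Before centering, the variable attached to a particle is bounded by

$$16\big(h^*(x)+\mu_k^N(h^*)\big),$$

where $x$ is the position of its ancestor at time $4k$. Each ancestor has at most $16$ descendants on average in each generation concerned. The Marcinkiewicz-Zygmund inequality states that, for independent variables $Y_i$,

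$$\mathbb E\Big|\frac1N\sum_i(Y_i-\mathbb EY_i)\Big|^p\le\frac{C_p}{N^{p/2}}\cdot\frac1N\sum_i\mathbb E|Y_i|^p.$$

Applying it conditionally to each term, and using Jensen's inequality for $\mu_k^N(h^*)$, proves (14).

Now let $\|f\|\le1$ and $n=4k+j$ with $0\le j\le3$. Set $h_m=R_0^mT_jf-R_0^mT_jf(0)$. Since $\mu_0^N=\delta_0$,

$$\eta_n^N(f)-\eta_n(f)=\big[\eta_n^N(f)-\mu_k^N(T_jf)\big]+\sum_{i=1}^k\big(\mu_i^N-\mu_{i-1}^NR_0\big)(h_{k-i}).$$

Every term can be estimated by (14). We have $h_m^*\le2$, and (12) gives $h_m^*(x)\le2\omega_m$ for $m\ge1$ and $x\le m^{3/5}-1$. For multinomial selection, Lemma 5.1 gives $\mathbb E\mu_i^N=\delta_0R_d^i$ with $d<0$. By (13), for all $i$, $N$ and $m\ge1$,

$$\big(\mathbb E\,\mu_i^N((h_m^*)^p)\big)^{1/p}\le2\omega_m+2\Big(\sum_{q>m^{3/5}-1}\omega_q\Big)^{1/p}.$$

The right side is summable in $m$ and does not depend on $i$ or $N$. Summing gives $\|\eta_n^N(f)-\eta_n(f)\|_p\le c_p/\sqrt N$ for all $n$ and $N$. ■

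**Remark:** Multiply $g$ by a constant $c>1$. This changes neither the flow nor the multinomial system. At clock $2$, the rule of [6] now keeps each particle with probability $1/c$ and otherwise chooses a uniform parent. Its offspring vector is exchangeable, with variance $(1-c^{-2})(1-1/N)$. Theorem 3 with $\theta=1-c^{-2}$ therefore also covers that rule for potentials strictly greater than $1$.
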